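\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\HB}{\mathit{HB}}
\newcommand{\KB}{\mathit{KB}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\WFS}{\mathit{WFS}}
\newcommand{\Fnd}{\mathit{Fnd}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\negb}{\mathit{neg}}
\newcommand{\naf}{\mathit{not}~}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\One}{\mathit{One}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Tr}{\mathit{True}}
\newcommand{\Fa}{\mathit{False}}
\newcommand{\Any}{\mathit{Any}}
\newcommand{\guess}{\mathit{guess}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\lft}{\mathit{left}}
\newcommand{\rgt}{\mathit{right}}

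\title{Two-Valued Well-Founded Models of FOL-Programs\\ Need Only Polynomially Many Entailment Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi, You and Feng defined a well-founded semantics for FOL-programs, which combine rules with a theory in any decidable fragment of first-order logic. We make a small necessary correction to the definition and show that the semantics is $\Pi_2^p$-complete, already for a fixed rule base over a fixed $\mathcal{ALC}$ ontology. Our main result is that the cost beyond entailment is due to the undefined atoms alone. For every FOL-program whose semantics is consistent, polynomially many entailment tests yield an interpretation that agrees with the semantics wherever the latter is defined. Hence two-valued well-founded models are computable in polynomial time whenever entailment is. For the stronger semantics that disregards interpretations inconsistent with the theory, the result persists if there is a greatest consistent interpretation. In contrast, over a fixed tractable ontology, copies of any satisfiable propositional constraint without a greatest model make its two-valued programs capture exactly $\mathrm{UP}\cap\mathrm{coUP}$. We also show that the ultimate well-founded semantics of normal programs is $\Delta_2^p$-complete under randomized reductions, and give an oracle relative to which its circuit version is not even NP-hard under deterministic many-one reductions.
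\end{abstract}

\section{Introduction}

The well-founded semantics of normal logic programs can be computed in polynomial time \cite{VRS}. Its main extensions to rules with ontologies keep this property, up to calls to an ontology reasoner \cite{Eiter,Knorr,Luk}. They do so by consulting the ontology only through queries that are monotone in the set of true atoms. Bi, You and Feng \cite{BYF} removed this restriction. In their \emph{FOL-programs} $\KB=(L,\Pi)$, the theory $L$ comes from any decidable fragment of first-order logic, rule bodies contain formulas, and both true and false atoms are passed to $L$. This paper answers two questions about their semantics.
\begin{itemize}
\item How much does the added generality cost?
\item Must that cost be paid by programs whose well-founded model is two-valued, that is, by programs that succeed in defining all their predicates?
\end{itemize}

The source of the cost is easy to see. To accept $\naf\varphi$, the semantics checks that \emph{no} completion of the current partial interpretation entails $\varphi$. Let $L=\emptyset$, let $\varphi$ be a propositional formula over closed world atoms $x_1,\dots,x_m$ and open world atoms $\vec y$, and consider
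\begin{equation}\label{intro}
x_i\leftarrow\naf\neg x_i\quad(1\le i\le m),\qquad p\leftarrow\naf\varphi,\qquad q\leftarrow\naf p,\qquad q\leftarrow q .
\end{equation}
The $x_i$ stay undefined, and $p$ is true exactly when $\forall\vec x\,\exists\vec y\,\neg\varphi$ holds. So a single step of the construction is a $\Pi_2^p$ question, although entailment is only in coNP. We show that $\Pi_2^p$ is the exact complexity of the whole semantics (Theorem~\ref{complexity}).

One would expect two-valued programs to be no easier, since their construction also starts with every atom undefined and takes the same steps. Our main result shows that these steps can be bypassed. We give an algorithm that keeps a single two-valued interpretation and revises it repeatedly, using polynomially many entailment tests. If the semantics is consistent, the algorithm ends with the correct value of every atom that is true or false (Theorem~\ref{main}). Nothing else is assumed about $L$ or $\Pi$. The algorithm does not find out which atoms are undefined. If at most $k$ of the $n$ atoms are, the exact semantics can be computed at an additional factor of $n^{O(k)}$, and $\binom nk$ tests can be necessary (Theorem~\ref{few}).

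We then study the limits of this result. A natural strengthening of the semantics disregards completions that are inconsistent with $L$. The algorithm remains correct for it if there is a greatest interpretation consistent with $L$. With constraints as simple as $\neg(a\wedge b)$, however, two-valued programs with tractable entailment capture $\mathrm{UP}\cap\mathrm{coUP}$ and so can factor integers (Theorem~\ref{up}).

Nor can entailment be replaced by mere evaluation of formulas, unless NP has randomized polynomial-time algorithms. The ultimate well-founded semantics of normal programs \cite{DMT} is a special case of the semantics studied here. We prove that it is $\Delta_2^p$-complete under randomized reductions, even for two-valued models (Theorem~\ref{ultimate}), and that no relativizing argument makes the reduction deterministic (Theorem~\ref{oracle}).

Section~\ref{lang} fixes notation. Section~\ref{sem} presents the semantics and characterizes it by certificates. Section~\ref{alg} gives the algorithm, and Section~\ref{prop} the complexity results. Sections~\ref{rel} and~\ref{con} discuss earlier work and open questions.

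\section{Language and Notation}\label{lang}

We follow \cite{BYF}. An \emph{FOL-program} is a pair $\KB=(L,\Pi)$ of a first-order theory $L$ and a finite set $\Pi$ of ground rules. Its \emph{Herbrand base} $\HB$ consists of the ground atoms over given finite sets of predicates and constants, and $n=|\HB|\ge1$. A subset $\Omega$ of these predicates is \emph{shared} with the first-order language. Atoms over the others are \emph{ordinary}, and their predicates do not belong to that language. Predicates of the first-order language outside $\Omega$ are \emph{open}. A rule $r$ has the form
\[
a\leftarrow A_1,\dots,A_k,\naf B_1,\dots,\naf B_l ,
\]
where $a\in\HB$ and each $A_i$ and $B_j$ is an ordinary atom or a first-order sentence (an \emph{FOL-formula}). We write $\pos(r)=\{A_1,\dots,A_k\}$ and $\negb(r)=\{B_1,\dots,B_l\}$. The size of $\Pi$ is $\|\Pi\|$. A rule with variables stands for its ground instances.

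For $U\subseteq\HB$ let $\neg.U=\{\neg a\mid a\in U\}$, and let $\Lit=\HB\cup\neg.\HB$. For $S\subseteq\Lit$, the sets $S^+$ and $S^-$ contain the atoms occurring positively and negatively in $S$. All other atoms are \emph{undefined} in $S$. By $S|_\Omega$ we denote the literals of $S$ with shared predicates. We write $S\vdash A$ if $A$ is an ordinary atom in $S$, or $A$ is an FOL-formula and $L\cup S|_\Omega\models A$. This relation is monotone in $S$.

An \emph{interpretation} is a set $X\subseteq\HB$. For $E\subseteq X$ put
\[
\pr EX=E\cup\neg.(\HB\setminus X).
\]
We write $X\models_L A$ for $\pr XX\vdash A$. The body of $r$ \emph{holds} in $X$ if $X\models_LA$ for all $A\in\pos(r)$ and $X\not\models_LB$ for all $B\in\negb(r)$. The set of heads of such rules is $O(X)$.

We call $X$ a \emph{completion} of $S$ if $S\subseteq\pr XX$. Let $\K$ be the set of interpretations $X$ for which $L\cup\pr XX|_\Omega$ is satisfiable. A \emph{state} is a set of literals that has a completion in $\K$. It is \emph{two-valued} if no atom is undefined in it. Two facts will be used without further comment. An interpretation outside $\K$ entails every FOL-formula. For a state $S$, we have $S\vdash A$ iff $X\models_LA$ for all completions $X$ of $S$.

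A \emph{test} is a question ``$L\cup S|_\Omega\models A$?'', where $S\subseteq\Lit$ and $A$ is an FOL-formula from a rule body, a literal, or $\bot$. One test decides whether a set of literals is a state. Our algorithms access $L$ only through tests.

\section{Well-Founded Semantics}\label{sem}

We treat two semantics at once. For a state $I$, let $[I]$ be the set of all completions of $I$ under the \emph{basic reading}, and the set of its completions in $\K$ under the \emph{strong reading}. The lemmas of this section hold under both.

\begin{definition}\label{lic}
Let $I$ be a state. A set $U$ of atoms undefined in $I$ is \emph{unfounded} relative to $I$ if
\begin{itemize}
\item[(a)] every rule $r$ with head in $U$ has some $B\in\negb(r)$ with $I\vdash B$, or some $A\in\pos(r)$ such that $X\setminus U\not\models_LA$ for all $X\in[I]$; and
\item[(b)] $X\setminus U\in\K$ for all $X\in[I]$.
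\end{itemize}
A literal is \emph{licensed} at $I$ in each of the following cases.
\begin{itemize}
\item[(T)] It is the head of a rule $r$ such that $I\vdash A$ for all $A\in\pos(r)$, and $X\not\models_LB$ for all $B\in\negb(r)$ and $X\in[I]$.
\item[(L)] Its predicate is shared and $L\cup I|_\Omega$ entails it.
\item[(U)] It is $\neg a$, where $a$ belongs to an unfounded set relative to $I$.
\end{itemize}
A state is \emph{closed} if it contains every literal licensed at it.
\end{definition}

\begin{definition}
A \emph{derivation} is a sequence $\emptyset=J_0\subseteq\dots\subseteq J_m$ in which, for $i<m$, the set $J_i$ is a state and every literal of $J_{i+1}\setminus J_i$ is licensed at $J_i$. Its members are \emph{derivable}. If some derivable set is not a state, the \emph{well-founded semantics} of $\KB$ is $\Lit$ and is called \emph{inconsistent}. Otherwise it is the union of all derivable sets. It is denoted $\WFS(\KB)$ under the basic reading and $\WFS^*(\KB)$ under the strong one.
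\end{definition}

The basic reading gives the conditions of \cite[Definitions 2 and 3]{BYF}. Those conditions quantify over consistent supersets of $I$ or of $I\cup\neg.U$, and by monotonicity it suffices to consider completions. Their condition (b) asks that no completion of $I\cup\neg.U$ entail a member of $U$, which means that all these completions lie in $\K$. Atoms that are already false can be dropped from $U$ without effect. The one real difference is that we do not allow $U$ to contain atoms that are already true. Some such proviso is necessary.

\begin{example}\label{bug}
Let $L=\{A(c)\}$, $\Pi=\emptyset$ and $\HB=\{A(c)\}$. The operator $W_\KB$ of \cite{BYF} first derives $A(c)$. Then $\{A(c)\}$ is vacuously unfounded, because $\{A(c),\neg A(c)\}$ has no consistent superset. So the least fixpoint is inconsistent, although $\{A(c)\}$ is a well-supported answer set. With the proviso, $\WFS(\KB)=\{A(c)\}$.
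\end{example}

Under the basic reading, a single completion outside $\K$ prevents (T) from using any rule with a negated FOL-formula. This motivates the strong reading. It licenses at least as much, so $\WFS(\KB)\subseteq\WFS^*(\KB)$.

Our main tool is an operator that needs no quantification over completions.

\begin{definition}
For $X\in\K$, the \emph{founded part} $\Fnd(X)$ is the least $E\subseteq X$ that contains an atom $a\in X$ whenever
\begin{itemize}
\item $\pr EX\vdash a$, or
\item some rule $r$ with head $a$ has $\pr EX\vdash A$ for all $A\in\pos(r)$ and $X\not\models_LB$ for all $B\in\negb(r)$.
\end{itemize}
A \emph{certificate} is a closed state $J$ that has a completion $X\in\K$ with $J^+\subseteq\Fnd(X)$.
\end{definition}

Both conditions are monotone in $E$, so $\Fnd(X)$ can be computed with $O(n(n+\|\Pi\|))$ tests.

\begin{lemma}\label{fnd}
Let $X\in\K$ be a completion of a state $I$.
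\begin{itemize}
\item[(i)] If $I$ is derivable, then $I^+\subseteq\Fnd(X)$.
\item[(ii)] If $U$ is unfounded relative to $I$, then $\Fnd(X)\cap U=\emptyset$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $E=\Fnd(X)$ and argue along a derivation of $I$. Suppose $J_i^+\subseteq E$. Then $J_i\subseteq\pr EX$ and $X\in[J_i]$. So an atom of $J_{i+1}$ licensed by (L) meets the first condition defining $E$, and one licensed by (T) meets the second.

(ii) Put $Y=X\setminus U$. As $X\in[I]$, condition (b) gives $Y\in\K$. It suffices to show that neither defining condition produces an atom $a\in X\cap U$ from $E=Y$. Note that $\pr YX\subseteq\pr YY$. The first condition would give $Y\models_La$, which is impossible since $Y\in\K$ and $a\notin Y$. The second would give a rule $r$ for $a$ with $Y\models_LA$ for all $A\in\pos(r)$ and $I\nvdash B$ for all $B\in\negb(r)$. This contradicts (a).
\end{proof}

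\begin{lemma}\label{cert}
The well-founded semantics is the intersection of all certificates, the empty intersection being $\Lit$. If it is consistent, it is itself a certificate. Every closed derivable state is equal to it.
\end{lemma}
\begin{proof}
Let $J$ be a certificate with witness $X$, and let $I\subseteq J$. We show that $J$ contains every literal licensed at $I$. In cases (T) and (L) the literal is also licensed at $J$, since $[J]\subseteq[I]$. Now let $U$ be unfounded relative to $I$. By Lemma~\ref{fnd}(ii), $U\cap J^+=\emptyset$. So $U'=U\setminus J^-$ consists of atoms undefined in $J$. Since $Y\setminus U'=Y\setminus U$ for $Y\in[J]$, the set $U'$ is unfounded relative to $J$. As $J$ is closed, $U'=\emptyset$.

Hence every certificate includes every derivable set. Subsets of states are states, so there is no certificate if the semantics is inconsistent. By Lemma~\ref{fnd}(i), a closed derivable state is a certificate. It is therefore both the greatest derivable set and the least certificate. If the semantics is consistent, every derivation can be continued until it reaches such a state.
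\end{proof}

Three consequences are worth recording. First, suppose that the least fixpoint of $W_\KB$, as originally defined, is consistent. Then no unfounded set used in its construction contains a true atom, and the iterates form a derivation of a closed state. So that fixpoint equals $\WFS(\KB)$, and Theorem~\ref{main}(i) below also holds for the original definition.

Second, if $\K$ contains all interpretations, the two readings coincide and the semantics is consistent. To see this, build a derivation that adds each unfounded set as a whole. Then (L) licenses nothing new. By (a), no rule for a false atom has a body that holds in a completion, so (T) never licenses a false atom.

Third, both semantics approximate the well-supported answer sets of \cite{ShenWang}, as intended in \cite[Theorem 2]{BYF}. Such an answer set is an $M\in\K$ with $O(M)\subseteq M$ and $\pr{E^*}M\vdash a$ for all $a\in M$. Here $E^*$ is the least set $E$ containing the head of each rule whose body holds in all $Y$ with $E\subseteq Y\subseteq M$. The set $\Fnd(M)$ has this closure property, so $E^*\subseteq\Fnd(M)$ and therefore $\Fnd(M)=M$. Thus $\pr MM$ is a certificate and includes the semantics.

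We will also need short proofs that an atom is \emph{not} unfounded. Let $V$ be a set of atoms undefined in a state $I$. An atom $a\in V$ is \emph{supported outside} $V$ if
\begin{itemize}
\item[(s1)] some rule $r$ with head $a$ has $I\nvdash B$ for all $B\in\negb(r)$, and for each $A\in\pos(r)$ there is an $X\in[I]$ with $X\cap V=\emptyset$ and $X\models_LA$; or
\item[(s2)] for some $X\in[I]$, every $Y\in\K$ with $X\setminus V\subseteq Y\subseteq X$ contains $a$.
\end{itemize}
Given $X$, condition (s2) is one test: $\pr{X\setminus V}{X\setminus\{a\}}$ is not a state.

\begin{lemma}\label{peel}
Let $V_1$ be the set of atoms undefined in a state $I$. An atom $a\in V_1$ lies in no unfounded set relative to $I$ iff there are atoms $a_1,\dots,a_j=a$ such that each $a_i$ is supported outside $V_i=V_1\setminus\{a_1,\dots,a_{i-1}\}$.
\end{lemma}
\begin{proof}
Let $U\subseteq V$ be unfounded. No member of $U$ is supported outside $V$: (s1) would contradict (a), and (s2) would contradict (b), taking $Y=X\setminus U$. By induction, $U$ avoids every $a_i$.

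For the converse we show that a nonempty $V\subseteq V_1$ that is not unfounded has a member supported outside $V$. We can then remove atoms until the remainder is empty or unfounded, and $a$ must be among those removed.

Suppose (b) fails for $V$ at $X$. If no member of $\K$ lies between $X\setminus V$ and $X$, every atom of $V$ satisfies (s2). Otherwise let $X'$ be a minimal such member. Then $X'\in[I]$, and $X'\cap V\neq\emptyset$ because $X\setminus V\notin\K$. By minimality, each atom of $X'\cap V$ satisfies (s2) with witness $X'$. If instead (b) holds, then $X\setminus V\in[I]$ for all $X\in[I]$, and a rule violating (a) gives (s1).
\end{proof}

\section{Computing the Semantics by Entailment}\label{alg}

The algorithm has three stages.
\begin{enumerate}
\item Starting from $\emptyset$, add literals licensed by (L), and literals licensed by (T) through rules whose negative bodies contain only ordinary atoms, until no more can be added. If a set that is not a state arises, return $\emptyset$. Otherwise call the result $I_0$ and put $N=I_0^-$.
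\item Put $X:=\Min(I_0^+)$.
\item Repeat the following \emph{round} $n$ times, and then return $X$:
\[
X:=\Min\bigl((X\cup O(X))\setminus N\bigr);\qquad X:=\Min(\Fnd(X)).
\]
\end{enumerate}
For an ordinary atom $B$, the condition in (T) just says $\neg B\in I$, under either reading. So the first stage needs only tests.

The subroutine $\Min(Y)$ returns a minimal member of $\K$ that includes $Y$ and is disjoint from $N$. It starts with $Z=\HB\setminus N$. If $\pr YZ$ is not a state, the whole algorithm stops and returns $I_0^+$. Otherwise it goes through the atoms $a\in Z\setminus Y$ and deletes $a$ from $Z$ whenever $\pr Y{Z\setminus\{a\}}$ is a state. At the end $Z$ is the only member of $\K$ between $Y$ and $Z$, and it is returned.

\begin{theorem}\label{main}
On every FOL-program $\KB$, the algorithm makes $O(n^2(n+\|\Pi\|))$ tests and otherwise runs in polynomial time. Its output $X$ has the following properties.
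\begin{itemize}
\item[(i)] If $\WFS(\KB)$ is consistent, then $X$ is a completion of $\WFS(\KB)$.
\item[(ii)] If $\K$ has a greatest member and $\WFS^*(\KB)$ is consistent, then $X$ is a completion of $\WFS^*(\KB)$.
\end{itemize}
\end{theorem}
\begin{proof}
The cost is dominated by $n$ computations of $\Fnd$. We prove (i) and (ii) together, using the basic reading for (i) and the strong one for (ii).

The set $I_0$ is a derivable state. Continue its derivation by
\[
I_0\subsetneq I_1\subsetneq\dots\subsetneq I_m ,
\]
where each step adds one literal by (T), one literal by (L), or all of $\neg.U$ for an unfounded set $U$, and $I_m$ is closed. By Lemma~\ref{cert}, $I_m$ is the semantics, and $m\le n$. The algorithm does not know this sequence, but we show that it gains one step on it in each round.

By Lemma~\ref{fnd}(i), every value of $X$ is a completion of $I_0$, and so is $I_0^+$. This settles the case $m=0$, so let $m\ge1$. Call a state $I$ \emph{safe} if its greatest completion $\HB\setminus I^-$ lies in $\K$.

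\smallskip
\emph{Claim 1. There is an $s\in\{0,1\}$ such that $I_s^+=I_0^+$ and $I_s,\dots,I_m$ are safe. Every atom of $I_m^-\setminus N$ is made false by a (U)-step.}

Under (i), consider the step from $I_0$ to $I_1$. It is not of a kind used in the first stage, which leaves two cases. It may be a (T)-step for a rule with an FOL-formula $B$ in its negative body. Then no completion of $I_0$ entails $B$, so all of them lie in $\K$, and $I_0$ is safe. Or it is a (U)-step. Then (b), applied to $\HB\setminus N$, shows that $I_1$ is safe.

Under (ii), let $G$ be the greatest member of $\K$. Since $I_0$ is a state, $I_0^+\subseteq G$. Each negative literal of $I_0$ was licensed by (L), so by induction it is true in $G$. Conversely, (L) licenses $\neg a$ for every $a\notin G$. Hence $\HB\setminus N=G$, and $I_0$ is safe.

It remains to consider a step from a safe state $I$. A (T)-step does not change $I^-$. Neither does an (L)-step, since its literal is true in $\HB\setminus I^-$. A (U)-step leads to a safe state by (b). This proves the claim.

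\smallskip
\emph{Claim 2. If $j\ge s$ and $Y$ is a completion of $I_j$, then $\Min(Y)$ does not stop the algorithm, and it returns a completion of $I_j$.}

The set $\HB\setminus I_j^-$ lies in $\K$, includes $Y$ and avoids $N$. So $M=\Min(Y)$ is returned. We show by induction on $i\le j$ that $M$ is a completion of $I_i$. We have $I_i^+\subseteq Y\subseteq M$ and $M\cap N=\emptyset$. By Claim 1, only a step $I_{i+1}=I_i\cup\neg.U$ with $i<j$ needs attention. By induction $M\in[I_i]$, so (b) gives $M\setminus U\in\K$. This set includes $Y$, because $U\subseteq I_j^-$. By minimality, $M\cap U=\emptyset$.

\smallskip
\emph{Claim 3. Let $j\ge s$, and suppose a round starts with a completion $X\in\K$ of $I_j$. Then it ends with a completion of $I_{j+1}$ if $j<m$, and of $I_m$ if $j=m$.}

Put $Y=(X\cup O(X))\setminus N$. An atom of $I_j^-\setminus N$ belongs to a set $U\subseteq I_j^-$ that is unfounded relative to some $I_i$ with $i<j$. We have $X\in[I_i]$ and $X\setminus U=X$, so (a) shows that the atom is not in $O(X)$. Thus $Y$ is a completion of $I_j$. By Claim 2, so is $X'=\Min(Y)$.

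By Lemma~\ref{fnd}(i) and Claim 2, whenever $X'$ is a completion of some $I_t$ with $t\ge s$, so are $\Fnd(X')$ and $\Min(\Fnd(X'))$. This settles $j=m$. For $j<m$ we consider the step from $I_j$.
\begin{itemize}
\item A (T)-step uses a rule whose body holds in $X$. Its head is not in $N$, as $I_{j+1}$ is a state. So $Y$, and hence $X'$, is a completion of $I_{j+1}$.
\item The literal of an (L)-step is true in every completion of $I_j$ in $\K$. So $X'$ is a completion of $I_{j+1}$.
\item For a (U)-step, Lemma~\ref{fnd}(ii) shows that $\Fnd(X')$ is a completion of $I_{j+1}$. Claim 2 then applies.
\end{itemize}
This proves the claim.

\smallskip
The set $I_0^+=I_s^+$ is a completion of $I_s$. By Claim 2, so is the value of $X$ after the second stage. By Claim 3, $n$ rounds yield a completion of $I_m$.
\end{proof}

The assumption on $\K$ in (ii) holds, in particular, whenever every set of shared atoms is consistent with $L$.

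\begin{example}
Consider program (\ref{intro}) with $p$ and $q$ ordinary, and suppose that $\varphi$ is not entailed when all $x_i$ are false. The algorithm starts from $X=\emptyset$. The first round adds $p$ and $q$, and then removes $q$, which is not in $\Fnd(\{p,q\})$. The output is $\{p\}$. The semantics is $\{p,\neg q\}$ if $\forall\vec x\,\exists\vec y\,\neg\varphi$ holds, and $\emptyset$ otherwise. The output agrees with it in both cases, and the quantified formula is never decided.
\end{example}

The exact semantics can be recovered at a cost governed by the number of undefined atoms. Note that an inconsistent semantics has none.

\begin{theorem}\label{few}
Given $\KB$ and $k$, with the promise that at most $k$ atoms are undefined in $\WFS(\KB)$, one can compute $\WFS(\KB)$ in time $(4n+4)^k\cdot\mathrm{poly}(n,\|\Pi\|)$, counting each test as one step. The same holds for $\WFS^*$ if $\K$ has a greatest member. For $1\le k\le n$, every deterministic algorithm for this task that accesses $L$ only through tests makes at least $\binom nk$ tests on some input.
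\end{theorem}
\begin{proof}
Let $X$ be the output of the algorithm. For each $D\subseteq\HB$ with $|D|\le k$, check whether $\pr{X\setminus D}{X\cup D}$ is a certificate. This can be done directly, as there are at most $2^k$ completions and $2^k$ candidate unfounded sets. Return the intersection of the certificates found. By Lemma~\ref{cert} and Theorem~\ref{main}, a consistent semantics is among them and is included in all the others. If the semantics is inconsistent, none is found.

For the lower bound take shared atoms $x_1,\dots,x_n$, open atoms $A_1,\dots,A_n$, and the rules $x_i\leftarrow\naf A_i$. For $L=\emptyset$ all $x_i$ are true. For $D\subseteq\HB$ of size $k$, let $S_D=\pr{\HB\setminus D}{\HB\setminus D}$ and $L_D=\{\bigwedge S_D\supset A_i\mid x_i\in D\}$. Under $L_D$ the atoms outside $D$ are true and those in $D$ are undefined. A test distinguishes $L_D$ from $\emptyset$ only if its set of literals is $S_D$. So on $L=\emptyset$ the algorithm must use every $S_D$.
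\end{proof}

\section{Properties and Relations}\label{prop}

\subsection{Complexity}

Our lower bounds use two $\mathcal{ALC}$ ontologies that evaluate circuits of NAND gates. The concepts $\Tr$ and $\Fa$ are open, and their other predicates are shared. The ontology $L_0$ is
\[
\begin{array}{ll}
\One\sqcap\neg\Zero\sqsubseteq\Tr, & \exists\lft.\Tr\sqcap\exists\rgt.\Tr\sqsubseteq\Fa,\\
\Zero\sqcap\neg\One\sqsubseteq\Fa, & \exists\lft.\Fa\sqcup\exists\rgt.\Fa\sqsubseteq\Tr,
\end{array}
\]
and $L_1=L_0\cup\{\Any\sqsubseteq\Tr\sqcup\Fa\}$. Every interpretation is consistent with both. The rule base $\Pi_0$ has the ordinary predicates $\guess$ and $\bit$, and consists of
\[
\begin{array}{ll}
\One(u)\leftarrow\guess(u),\naf\Zero(u), & \One(u)\leftarrow\bit(u,v),\naf\Tr(v),\\
\Zero(u)\leftarrow\guess(u),\naf\One(u), & \Zero(u)\leftarrow\bit(u,v),\naf\One(u).
\end{array}
\]

For atomic rule bodies, tests for $L_1$ are in coNP, since its axioms are universal and function-free. Tests for $L_0$ are in P. Indeed, given a consistent $S$, make its undefined role atoms false, and give $\One(c)$ and $\Zero(c)$ the same value whenever one of them is undefined. The least extensions of $\Tr$ and $\Fa$ that satisfy the axioms then give a model, and all their atoms are entailed by $L_0\cup S|_\Omega$.

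\begin{theorem}\label{complexity}
Consider a class of FOL-programs whose tests are in $\mathrm P$ (respectively, in $\mathrm{coNP}$).
\begin{itemize}
\item[(i)] Membership of a literal in $\WFS(\KB)$, and in $\WFS^*(\KB)$, is in $\mathrm{coNP}$ (respectively, in $\Pi_2^p$).
\item[(ii)] Under the promise that $\WFS(\KB)$ is two-valued, membership in it is in $\mathrm P$ (respectively, in $\Delta_2^p$).
\end{itemize}
For $\Pi_0$ together with input facts, problem (i) is $\mathrm{coNP}$-hard over $L_0$ and $\Pi_2^p$-hard over $L_1$, and problem (ii) is $\Delta_2^p$-hard over $L_1$.
\end{theorem}
\begin{proof}
Part (ii) follows from Theorem~\ref{main}. For (i), Lemma~\ref{cert} says that a literal is outside the semantics iff some certificate omits it. Guess the certificate $J$ and its witness. For each rule whose head is not in $J$ and whose positive body is entailed by $J$, guess a member of $[J]$ that entails an element of its negative body. For each undefined atom, guess a sequence as in Lemma~\ref{peel}, with its witnesses. Polynomially many tests verify these guesses and closure under (L).

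For the lower bounds, describe a circuit by $\lft$ and $\rgt$ facts, with one constant per node. A derivation can begin by adding all facts and making all other $\lft$, $\rgt$, $\Any$, $\guess$ and $\bit$ atoms false. Next it makes $\One(c)$ and $\Zero(c)$ false for each $c$ with no fact $\guess(c)$ or $\bit(c,\cdot)$. Say that a completion $X\in\K$ of the resulting state \emph{sets} an input $x$ to $1$ if it contains $\One(x)$ but not $\Zero(x)$, and to $0$ in the opposite case. For every node $o$ we have:
\begin{itemize}
\item[($*$)] If $X\models_L\Tr(o)$, then $o$ has value $1$ under every assignment that agrees with the inputs set by $X$. The converse holds if $X$ sets all inputs below $o$ that are not marked $\Any$.
\end{itemize}
The first part holds because the evaluation of the circuit under such an assignment is a model. For the second, in any model each input below $o$ lies in $\Tr$ or $\Fa$, and the axioms propagate these values to $o$.

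Given a circuit $C(\vec x,\vec y)$ with output $o$, mark the $x_i$ by $\guess$ and the $y_j$ by $\Any$, and add $\bit(g,o)$ for a new constant $g$. Neither of $\One(x_i)$ and $\Zero(x_i)$ can be decided before the other, so both stay undefined. By ($*$), $\One(g)$ is true iff for every $\vec x$ there is a $\vec y$ with $C(\vec x,\vec y)=0$. This gives $\Pi_2^p$-hardness over $L_1$ and, omitting $\vec y$, coNP-hardness over $L_0$.

It is $\Delta_2^p$-hard to decide the last bit of the lexicographically greatest satisfying assignment $w$ of a satisfiable formula $\varphi(x_1,\dots,x_m)$ \cite{Krentel}. For each $i$, take a circuit with output $o_i$ for $\neg\varphi(x_1,\dots,x_{i-1},1,y_{i+1},\dots,y_m)$. Mark the $y_j$ by $\Any$ and add $\bit(x_i,o_i)$. Suppose the current state sets $x_1,\dots,x_{i-1}$ as in $w$. If $w_i=0$, it entails $\Tr(o_i)$, so $\One(x_i)$ becomes false by (U) and then $\Zero(x_i)$ true by (T). If $w_i=1$, no completion entails $\Tr(o_i)$, so $\One(x_i)$ becomes true by (T) and then $\Zero(x_i)$ false by (U). Thus the semantics is two-valued, and it contains $\One(x_m)$ iff $w_m=1$.
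\end{proof}

Every query of Datalog under the well-founded semantics can be expressed by a program that is two-valued on all databases \cite{FKL}. By Theorem~\ref{complexity}, this fails for FOL-programs with tests in coNP, unless $\Pi_2^p=\Delta_2^p$.

\subsection{Constraints under the strong reading}

Theorem~\ref{main}(ii) assumes that $\K$ has a greatest member. For propositional constraints that may be used repeatedly, this assumption marks the exact boundary, provided $\mathrm P\ne\mathrm{UP}\cap\mathrm{coUP}$. Given a satisfiable propositional formula $\theta$, let $\mathcal C_\theta$ be the class of FOL-programs with atomic bodies whose theory consists of $L_0$ and finitely many copies of $\theta$ over disjoint sets of shared propositional atoms. Tests for this class are in P, since the copies are independent of each other and of $L_0$.

\begin{theorem}\label{up}
Consider membership of a literal in $\WFS^*(\KB)$ for $\KB\in\mathcal C_\theta$, under the promise that $\WFS^*(\KB)$ is two-valued. If $\theta$ has a greatest model, the problem is in $\mathrm P$. Otherwise, the languages that reduce to it by polynomial-time many-one reductions keeping the promise are exactly those in $\mathrm{UP}\cap\mathrm{coUP}$.
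\end{theorem}
\begin{proof}
If $\theta$ has a greatest model, $\K$ has a greatest member and Theorem~\ref{main}(ii) applies. In any case, a two-valued semantics is the only certificate, by Lemma~\ref{cert}. Whether $\pr XX$ is a certificate can be checked in polynomial time. So both answers have a unique witness, which gives the upper bound.

Now let $\theta$ have distinct maximal models $G_0$ and $G_1$, and choose $\alpha_b\in G_b\setminus G_{1-b}$ for $b=0,1$. Let $Q\in\mathrm{UP}\cap\mathrm{coUP}$. From an input $z$ one can compute a circuit $R(x_1,\dots,x_m)$ with exactly one satisfying assignment $w$, where $w_1=1$ iff $z\in Q$. Describe by facts, for all $i$ and $b$, a circuit for $R(\vec x)\wedge x_i\neq b$ with output $o_{i,b}$. Take $m$ copies of $\theta$, writing $a^i$ for the $i$th copy of an atom $a$, and add the rules
\[
a^i\leftarrow\naf\Tr(o_{i,b})\quad(b\in\{0,1\},\ a\in G_b),\qquad
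\One(x_i)\leftarrow\alpha_1^i,\qquad \Zero(x_i)\leftarrow\alpha_0^i .
\]
First derive the facts, and make false the atoms outside the copies of $\theta$ that head no rule. Under the strong reading they form an unfounded set.

The circuit for $o_{i,w_i}$ is unsatisfiable. So by ($*$), (T) licenses $a^i$ for all $a\in G_{w_i}$. Since $G_{w_i}$ is maximal, (L) then makes the other atoms of the $i$th copy false. One (T)-step and one (U)-step now set $x_i$ to $w_i$. Doing this for all $i$ gives a two-valued state. It entails every $\Tr(o_{i,1-w_i})$ and is therefore closed. By Lemma~\ref{cert} it is $\WFS^*(\KB)$, and it contains $\One(x_1)$ iff $z\in Q$.
\end{proof}

Integer factoring lies in $\mathrm{UP}\cap\mathrm{coUP}$ \cite{FK}. So a polynomial-time algorithm for the case $\theta=\neg(a\wedge b)$ would factor integers.

\subsection{The ultimate well-founded semantics}

Let $P$ be a propositional normal program. For each atom $a$, let $\varphi_a$ be the disjunction of the bodies of its rules, with $\mathit{not}$ read as $\neg$. Let $\KB_P$ have the empty theory, only shared atoms, and the rules $a\leftarrow\varphi_a$. Then $\K$ contains all interpretations, and $O$ is the immediate consequence operator of $P$.

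The \emph{ultimate well-founded model} of $P$ is the limit of the revisions $(E,Y)\mapsto(E',Y')$ starting from $(\emptyset,\HB)$. Here $E'$ is the least fixpoint of $Z\mapsto\bigcap_{Z\subseteq X\subseteq Y}O(X)$, and $Y'$ is the least prefixpoint above $E$ of $Z\mapsto\bigcup_{E\subseteq X\subseteq Z}O(X)$. Along this sequence $E\subseteq E'\subseteq Y'\subseteq Y$ \cite[Proposition 3.3, Theorems 3.7 and 4.5]{DMT}.

This model is $\WFS(\KB_P)$. Indeed, $Y\setminus Y'$ is unfounded relative to $\pr EY$, and the atoms of $E'$ can be added by (T) in the order of their computation. So the limit $\pr EY$ is derivable. It is closed under (T) because $E=E'$. If $U$ is unfounded relative to it, then $Y\setminus U$ is a prefixpoint of the second map, so $U=\emptyset$. Now Lemma~\ref{cert} applies.

\begin{theorem}\label{ultimate}
Deciding whether an atom is true in the ultimate well-founded model of a normal program is in $\Delta_2^p$. For every $Q\in\Delta_2^p$ there is a randomized polynomial-time map $z\mapsto(P,a)$ such that, with probability at least $2/3$, this model is two-valued and makes $a$ true iff $z\in Q$. Hence the problem is in neither $\mathrm{NP}$ nor $\mathrm{coNP}$, unless the polynomial hierarchy collapses.
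\end{theorem}
\begin{proof}
The upper bound is known \cite{DMT}. It also follows from Lemma~\ref{peel}, which here places the licensing of a literal in coNP. The lower bound takes two steps.

\emph{Step 1: queries with at most one solution.} A \emph{chain} is a sequence of CNF formulas $\psi_1,\dots,\psi_t$, where $\psi_j$ has variables $b_1,\dots,b_{j-1}$ and variables $\vec y_j$ of its own. The \emph{value} of $b_j$ is $1$ iff $\psi_j$ is unsatisfiable after the values of $b_1,\dots,b_{j-1}$ are substituted. The chain is \emph{unambiguous} if each formula so obtained has at most one solution.

Boolean gates are the case where $\vec y_j$ is empty. Moreover, encoding a circuit in CNF with one variable per gate preserves the number of solutions. So the usual simulation of machines by circuits turns a polynomial-time computation with an oracle for circuit satisfiability into a chain whose last value is the output. The chain is unambiguous if every circuit queried has at most one satisfying assignment.

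For each clause $c$ of $\psi_j$, let $\beta_c$ be the rule body saying that all literals of $c$ are false. Let $P$ consist of the rules
\[
b_j\leftarrow\beta_c,\qquad y\leftarrow\beta_c,\qquad y\leftarrow y\qquad(c\in\psi_j,\ y\in\vec y_j).
\]
Then $\varphi_{b_j}\equiv\neg\psi_j$ and $\varphi_y\equiv\neg\psi_j\vee y$. Suppose a derivation has given $b_1,\dots,b_{j-1}$ their values. If $\psi_j$ then has no solution, (T) licenses $b_j$ and all of $\vec y_j$. If it has exactly one solution $w$, then (T) licenses each $y$ that is true in $w$. After that, $b_j$ and the remaining atoms of $\vec y_j$ form an unfounded set, since making them false leaves $\vec y_j=w$. So for an unambiguous chain the model is two-valued and gives each $b_j$ its value.

\emph{Step 2: making every query unambiguous.} We use hashing as in \cite{VV}, with the trials ordered so that an ambiguous query is unlikely to be asked at all. Let $C$ be a circuit with $m$ inputs and let $\delta=2^{-c}$. For $d=m+c,\,m+c-1,\dots,c$, make $4/\delta^2$ independent trials. Each trial picks a random affine map $h:\mathbb F_2^m\to\mathbb F_2^d$ and asks whether $C(y)\wedge h(y)=0$ is satisfiable. Stop and answer yes at the first positive reply. Answer no if there is none.

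If $C$ is unsatisfiable, the answer is right and no query has a solution. Suppose $C$ has $\sigma\ge1$ solutions, and put $\mu=\sigma2^{-d}$. By pairwise independence, a trial has two or more solutions with probability at most $\mu^2/2$. If $\mu\le1$, it has a solution with probability at least $\mu-\mu^2/2\ge\mu/2$. So a trial with $\mu\le\delta$, given that it is the first positive one, is ambiguous with probability at most $\delta$.

The values of $d$ with $\mu\le\delta$ come first, and the last of them has $\mu>\delta/2$. All its trials are negative with probability at most $(1-\delta/4)^{4/\delta^2}\le\delta$. Thus, with probability at least $1-2\delta$, the answer is right and no query is ambiguous.

Let a machine for $Q$ ask at most $q$ queries. Answer each by this procedure, with $1/(12q)<\delta\le1/(6q)$. Draw all random bits in advance and apply Step 1. This is the required map. Finally, membership of the problem in NP or in coNP would give $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the hierarchy \cite{BHZ}.
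\end{proof}

To relativize the problem, let each $\varphi_a$ be given by a circuit with oracle gates. The completeness proof above still applies, with such circuits in place of the $\psi_j$. No deterministic many-one reduction has this property.

\begin{theorem}\label{oracle}
There is an oracle $A$ such that some language in $\mathrm{NP}^A$ has no deterministic polynomial-time many-one reduction to the relativized problem, even if the reduction may query $A$.
\end{theorem}
\begin{proof}
The language is $\{1^m\mid A\cap\{0,1\}^m\ne\emptyset\}$. By the usual diagonalization over widely spaced lengths, it suffices to defeat one reduction at a large length $m$, with the oracle fixed at all other lengths.

Run the reduction on $1^m$, answering no to all queries of length $m$, and let $Z$ be the set of those queries. It outputs an atom $a$ and a program with $n$ atoms whose circuits have at most $q$ oracle gates each. Write $\WFS_W$ for its semantics when $A\cap\{0,1\}^m=W$. This semantics is always consistent. We will find a nonempty $W$ disjoint from $Z$ with $\WFS_W\subseteq\WFS_\emptyset$. The reduction then errs on $\emptyset$ if $a\in\WFS_\emptyset$, and on $W$ otherwise.

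Put $d=nq$ and $t=4n^2d+1$, and start with $I=\emptyset$. Suppose there are a literal $\ell$ on an undefined atom and a set $Z'$ of at most $td$ strings such that $\ell$ is licensed at $I$ for every $W$ disjoint from $Z\cup Z'$. Then add $\ell$ to $I$ and $Z'$ to $Z$, and repeat. This stops after at most $n$ steps. Now $Z$ has polynomial size, and $I$ is derivable for every $W$ disjoint from $Z$. In particular $I\subseteq\WFS_\emptyset$.

Let $\ell$ be a literal on an atom undefined in $I$. If $\ell$ is not licensed at $I$ for some $W$, at most $n$ circuit evaluations witness this: one if $\ell$ is positive, and those of Lemma~\ref{peel} if it is negative. Their queries give sets $Y\subseteq W$ and $N\subseteq\{0,1\}^m\setminus W$, each of size at most $d$, such that $\ell$ is unlicensed for every $W'$ that includes $Y$ and avoids $N$. Because the loop has stopped, we can find $t$ such pairs whose first components avoid $Z$ and are pairwise disjoint: at each turn, let $Z'$ be the union of the earlier first components.

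For each $\ell$, choose one of its pairs $(Y_\ell,N_\ell)$ independently at random. For $\ell\ne\ell'$, the set $Y_\ell$ meets $N_{\ell'}$ with probability at most $d/t$. Since $4n^2d/t<1$, some choice has no such intersection. Let $W$ consist of all the $Y_\ell$ and one string outside $Z$ and all the $N_\ell$, which exists for large $m$.

For this $W$, no literal on an undefined atom is licensed at $I$. Since $\WFS_W$ is consistent, no literal contradicting $I$ is licensed either. So $I$ is closed, and Lemma~\ref{cert} gives $\WFS_W=I\subseteq\WFS_\emptyset$.
\end{proof}

\section{Related Work}\label{rel}

The basic semantics is that of Bi, You and Feng \cite{BYF}, who later treated FOL-programs within an extended approximation fixpoint theory \cite{BYF2}. We know of no earlier determination of its complexity. The well-founded constructions in \cite{Eiter,Ji,Knorr,Luk} are polynomial relative to entailment, but they do not cover formulas that depend nonmonotonically on the atoms of the program. Disregarding supports that contradict the ontology, as our strong reading does, is an idea found in the unfounded sets of Ji, Liu and You \cite{Ji}.

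For answer sets, the cost of evaluating a query over a range of interpretations was studied by Anti\'c, Eiter and Fink \cite{AEF}. Killen and You \cite{KY} avoid it by adopting a stricter semantics. Theorem~\ref{main} avoids the corresponding cost for two-valued well-founded models without weakening the semantics.

Several of our tools adapt known ones. Derivations follow the well-founded inductions of Denecker and Vennekens \cite{DV}. Certificates play the role of stable fixpoints, and Lemmas~\ref{fnd} and~\ref{cert} parallel the treatment of prudent pairs in \cite{DMT}. The operator $\Fnd$ is modelled on Shen's weakly well-supported answer sets \cite{Shen}, though we also apply it to interpretations that are not models. It is known from the revision theory of truth that iterating a two-valued operator eventually agrees with Kripke's least fixpoint \cite{Gupta,Herz}. Such iteration does not remove unfounded sets and need not stay consistent with a theory. The rounds of our algorithm do both.

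The link between uniquely defined solutions and $\mathrm{UP}\cap\mathrm{coUP}$ goes back to Kolaitis \cite{Kolaitis}. The ultimate semantics and its $\Delta_2^p$ upper bound are due to Denecker, Marek and Truszczy\'nski \cite{DMT}. Strass and Wallner \cite{SW} showed, for abstract dialectical frameworks, that truth in the ultimate Kripke--Kleene fixpoint is coNP-complete. By Theorem~\ref{ultimate}, unfounded sets raise this complexity unless the polynomial hierarchy collapses. Theorems~\ref{ultimate} and~\ref{oracle} resemble the situation of unique satisfiability, which is complete for DP under randomized reductions \cite{VV} but, relative to some oracle, not under deterministic ones \cite{BG}.

\section{Conclusion and Future Directions}\label{con}

The well-founded semantics of FOL-programs can be one level harder than entailment. When it is consistent, that extra level is needed only to tell which atoms are undefined: polynomially many entailment tests give the values of all the others. Disregarding inconsistent completions preserves this property when there is a greatest consistent interpretation, while simple constraints lead to $\mathrm{UP}\cap\mathrm{coUP}$.

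Our algorithm does not check that a semantics is two-valued, so broad syntactic conditions that guarantee this would be useful. It is also open whether the method can serve as a propagator during answer set search, where some atoms are assumed true without being founded. Finally, we have not settled whether the ultimate well-founded semantics is $\Delta_2^p$-hard under deterministic many-one reductions. By Theorem~\ref{oracle}, a proof of hardness could not relativize.

\end{document}
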